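# THE CRITICAL SUBSAMPLE SIZE FOR SUBAGGING IN SPARSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the subsamples can be if subagging is to match full-data accuracy in sparse linear regression. The base learner, the row weights and the number of subsamples are arbitrary. The design is Gaussian with an unknown, well-conditioned covariance, and the dimension is a large power of the sample size $n$. For sparsity $n^\alpha$ with $\alpha<1/2$ and subsamples of size $n^\gamma$, the critical exponent is
$$\gamma^*(\alpha)=\max\Big\{\frac{1+2\alpha}{3},\;2\alpha\Big\}.$$
Below it, every subagged estimator of a coefficient misses the root-$n$ rate by a power of $n$. Above it, we construct a subagged estimator that attains this rate and recovers the support at the full-data signal strength. The exponent known from divide-and-conquer is $1/2+\alpha$. We also show that for every $\gamma<1$ there are models in which the Lasso recovers the support exactly, while no subagged statistic separates a signal variable from a noise variable in mean.

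## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent observations from the linear model
$$Y_i=X_i^T\beta+\varepsilon_i,\qquad X_i\sim\mathcal N(0,\Sigma),\quad \varepsilon_i\sim\mathcal N(0,\sigma^2),\tag{1}$$
where $\varepsilon_i$ is independent of $X_i$ and $\beta\in\mathbb R^p$ has support $S$ of size at most $s$. Subagging [3] runs a base learner on subsamples of size $N=n^\gamma$ and averages the outputs. Bradic [2] asked whether this can reproduce the full-data Lasso. She gave a negative answer for averaged Lassos and proposed a reweighted alternative. Two questions remain. Does the failure come from the base learner or from subsampling itself? And which exponents $\gamma$ suffice when the base learner is chosen as well as possible?

Existing accuracy guarantees concern particular base learners. In fixed dimension, subagged $M$-estimators need $N\gg\sqrt n$ unless their bias is corrected [24]. In high dimension, averaged debiased Lassos attain the full-data rate when $N\gtrsim s\sqrt{n\log p}$ [1, 14]. Voting over such fits is analyzed in [6], and exact asymptotics for bagged regularized estimators are given in [12]. Results for arbitrary base selectors, such as [17, 21], control false positives or reproducibility. Low-degree lower bounds for linear functionals in (1) appear in [23], as evidence of a computational barrier. We know of no earlier result that identifies the subsample size required in (1) by all base learners.

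We make three contributions.

1. No subagged estimator attains the root-$n$ rate when $\gamma<\gamma^*(\alpha)$, even if it uses all $\binom nN$ subsamples.
2. Every $\gamma>\gamma^*(\alpha)$ suffices. The familiar square-root barrier therefore reflects the number of subsamples used. For bounded sparsity, the barrier imposed by their size is $n^{1/3}$.
3. The negative answer of [2] holds in a second-moment sense for every base learner and every $\gamma<1$, on designs that satisfy the irrepresentable condition.

Several tools are borrowed. Pairing moment matching with unbiased estimation of polynomials comes from [15, 5]. Derivative bounds for bounded polynomials underlie [19]. Hidden confounders appear in [4], approximate inverses in [9], and geometrically decreasing thresholds in [18]. That depth can force high degree was shown for trees in [11]. The main new step is Lemma 4, which shows that subagging cannot follow a chain of logarithmically many hidden groups of variables.

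We write $|x|$ for the Euclidean norm and $|x|_{(s)}$ for the Euclidean norm of the $s$ largest entries of $x$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Throughout, $N=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, and $n$ is sufficiently large. Constants $c,C$ may depend on fixed parameters, but not on $n$ or $p$.

Section 2 states the lower bounds. Section 3 constructs the estimator, and Section 4 gives its properties and the critical exponent. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Inefficiency of Subagging

**Condition 1.** Fix $\kappa\ge2$. The class $\mathcal P_s$ consists of the models (1) with
$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad |S|\le s,\qquad|\beta|\le1,\qquad 1/2\le\sigma^2\le1.$$

**Definition 1.** A statistic has *order $N$* if it has the form $f=\sum_{|I|=N}h_I(Z_I)$, where $I$ ranges over subsets of $\{1,\dots,n\}$ and each $h_I$ is square integrable under every $P\in\mathcal P_s$. Put
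$$\mathcal E_N=\inf_{f\text{ of order }N}\ \sup_{P\in\mathcal P_s}\big(\mathbb E_P(f-\beta_1)^2\big)^{1/2},\qquad
\operatorname{sp}(f)=\inf_{c\in\mathbb R}\sup_{P\in\mathcal P_s}\big(\mathbb E_P(f-c)^2\big)^{1/2}.$$

These are the functions of low coordinate degree of [13], with rows as coordinates. They include subagged estimators, selection frequencies, and averages of the weighted sub-Lassos of [2]. Random subsamples and random weights are covered by taking the conditional expectation given the data, which preserves means and cannot increase second moments. A frequency of joint selection in $M$ subsamples has order $MN$.

The spread $\operatorname{sp}(f)$ makes the bounds below free of scale. This matters because useful selection frequencies may vary over a very small range.

**Theorem 1.** *(a) Let $s=\lceil n^\alpha\rceil$ with $0<\alpha<1/2$, and let $\gamma<\gamma^*(\alpha)$. There is $\eta>0$, and for each $K\ge1$ there is $A$, such that the following holds for $p\ge n^A$. There are priors $\Pi_0,\Pi_1$ on $\mathcal P_s$, with $\beta_1=0$ under $\Pi_0$ and $\beta_1$ a constant of modulus at least $n^{-1/2+\eta}$ under $\Pi_1$, such that*
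$$|\mathbb E_{\Pi_1}f-\mathbb E_{\Pi_0}f|\le n^{-K}\operatorname{sp}(f)\quad\text{for every $f$ of order $N$.}\tag{2}$$
*In particular, $\mathcal E_N\ge n^{-1/2+\eta}/3$.*

*(b) For every $\gamma$ and $\epsilon>0$ there is $A$ such that $\mathcal E_N\ge n^{-\epsilon}N^{-3/2}$ for all $s\ge1$ and $p\ge n^A$.*

The exponent comes from two limitations. First, the mean of an order-$N$ statistic behaves like a polynomial of degree about $N$ in the parameters. It cannot threshold coefficients smaller than $\tau\approx\max(N^{-1},n^{-1/2})$. Second, such a statistic can decorrelate the first variable from the others only to accuracy $N^{-1/2}$. The resulting bias $s\tau/\sqrt N$ exceeds $n^{-1/2}$ exactly when $\gamma<\gamma^*(\alpha)$.

The next theorem concerns the setting of [2], in which the full-data Lasso selects correctly.

**Theorem 2.** *For every $\gamma<1$ and $K\ge1$ there are $\eta,A>0$ such that, for $p=\lceil n^A\rceil$ and some $s\le n^{1-\eta}$, there are priors $\Pi_0,\Pi_1$ on $\mathcal P_s$ with these properties.*

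*(i) $1\notin S$ under $\Pi_0$, and $1\in S$ under $\Pi_1$.*

*(ii) In every model of either prior, the variables outside $S$ are independent of those in $S$, and $\min_{j\in S}|\beta_j|\ge n^{-1/2+\eta}$. The Lasso recovers $S$ with probability tending to one.*

*(iii) Inequality (2) holds.*

## 3. Subagging with Polynomial Thresholds

Let $s=\lceil n^\alpha\rceil$, $2\alpha<\gamma<1$ and $p\le n^A$. Put $R=n^\delta$, where $\delta>0$ is so small that $R^{20}s^2\le N\le n/R^{20}$. Set
$$\lambda=R^2\sqrt{s/N},\qquad\lambda'=\lambda/\sqrt R,\qquad \tau=R^5\max(N^{-1},n^{-1/2}),\qquad J=\lceil3\log_2(np)\rceil .$$
The base learner spends half of its rows on a pilot fit. It uses the other half to estimate a polynomial without bias.

### 3.1. The pilot

Split $\lfloor N/2\rfloor$ rows into $i_*+1$ nearly equal batches, where $i_*=\lceil4\kappa^2\log n\rceil$. On one batch, let $\beta^0$ minimize the residual sum of squares over $s$-sparse vectors in the unit ball. Let $\hat\Sigma_i$, $0\le i<i_*$, be the sample second-moment matrices of the design in the other batches.

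For each $j$, start from $z^0=e_j$. Obtain $z^{i+1}$ by soft-thresholding $(I-\hat\Sigma_i/\kappa)z^i$ at level $\lambda'|z^i|/\sqrt s$. Put $\theta_j=\kappa^{-1}\sum_{i<i_*}z^i$, and replace it by zero if $|\theta_j|>2\kappa$. Let $\Theta$ have rows $\theta_j^T$.

For each row outside the pilot, define $W_i=(\Theta X_iY_i,\ I-\Theta X_iX_i^T)$. Given the pilot, its mean is
$$(a,H)=(\Theta\Sigma\beta,\ I-\Theta\Sigma),\qquad\text{and}\qquad \beta=a+H\beta .$$

### 3.2. The thresholding polynomial

For a threshold $t$ and a range $\varrho\ge8Jt$, choose an odd integer $M\in[\varrho/(4Jt),\varrho/(2Jt)]$. With $T_M$ the Chebyshev polynomial, define
$$\varphi_{\varrho,t}(z)=z\Big(1-\frac{T_M(w)^2}{M^2w^2}\Big)^J,\qquad w=\frac z{2\varrho}.$$
Let $l_*\ge1$ be the least integer with $R^{l_*-1}\tau\ge4\lambda^2$. It is bounded by a constant. Put $\tau_l=R^{l_*-l}\tau$, $\varrho_1=1+4\kappa^2$ and $\varrho_{l+1}=J^2\tau_l$. Applying $\varphi$ coordinatewise, define polynomials in a vector $a'$ and a matrix $H'$ by
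$$u^1=\varphi_{\varrho_1,\tau_1}(a'+H'\beta^0),\qquad
u^{l+1}=u^l+\varphi_{\varrho_{l+1},\tau_{l+1}}(a'+H'u^l-u^l),\qquad
Q=a'+H'u^{l_*}.\tag{3}$$
Since $\deg\varphi_{\varrho,t}\le\varrho/t$, we have $\deg Q\le C(2J^2)^{l_*}/\tau\le N/2$.

### 3.3. Aggregation

Write a polynomial as $P(w)=\sum_dP_d[w,\dots,w]$, with symmetric $d$-linear forms $P_d$. Let $\hat P$ be the sum over $d$ of the averages of $P_d[W_{i_1},\dots,W_{i_d}]$ over distinct rows outside the pilot.

Our estimator $\hat\beta$ is the average of $\hat Q$ over all choices of the pilot batches. Every term involves at most $N$ rows. Hence $\hat\beta$ is the average of one base learner over all subsamples of size $N$.

## 4. Theoretical Properties

**Theorem 3.** *Let $s=\lceil n^\alpha\rceil$, $0\le2\alpha<\gamma<1$, $p\le n^A$ and $\epsilon>0$. If $\delta$ is small enough, then uniformly over $\mathcal P_s$,*
$$\max_j\big(\mathbb E(\hat\beta_j-\beta_j)^2\big)^{1/2}\le\frac C{\sqrt n}+\frac{n^\epsilon s}{N^{3/2}},\qquad
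\mathbb P\Big(|\hat\beta-\beta|_\infty>C\sqrt{\frac{\log n}n}+\frac{n^\epsilon s}{N^{3/2}}\Big)\le\frac2n .$$

Theorems 1 and 3 together give the main result.

**Corollary 1.** *Let $s=\lceil n^\alpha\rceil$ with $0\le\alpha<1/2$, and let $p=\lceil n^A\rceil$.*

*(i) If $\gamma>\gamma^*(\alpha)$, then $\mathcal E_N\le Cn^{-1/2}$ for every $A>0$. Moreover, thresholding $\hat\beta$ recovers $S$ with probability at least $1-2/n$ whenever $\min_{j\in S}|\beta_j|\ge C\sqrt{\log p/n}$.*

*(ii) If $\gamma<\gamma^*(\alpha)$, then $\mathcal E_N\ge n^{-1/2+\eta}$ for some $\eta>0$ and all sufficiently large $A$.*

Part (i) needs neither an irrepresentable condition nor sparsity of $\Sigma^{-1}$. For $s=1$ and large $A$, the theorems identify the whole risk curve: it is $n^{-1/2}+N^{-3/2}$ up to a factor $n^{\epsilon}$.

Improving on divide-and-conquer requires many subsamples. The next statement adapts the construction of [4].

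**Proposition 1.** *Let $2\le s\le N$. Suppose a base learner is averaged over $B\le p/n^6$ subsamples of size $N$, drawn independently and uniformly. Then its worst-case root mean squared error for $\beta_1$ over $\mathcal P_s$ is at least $cs/N$.*

The critical subsample sizes are therefore as follows.

| Sparsity | Few subsamples ([14], Proposition 1) | All subsamples (Corollary 1) |
|---|---|---|
| $2\le s\le n^{1/4}$ | $s\sqrt n$ | $s^{2/3}n^{1/3}$ |
| $n^{1/4}\le s\ll n^{1/2}$ | $s\sqrt n$ | $s^2$ |

## 5. Discussion

Subsampling has a cost that no base learner or weighting scheme removes. The cost is smaller than divide-and-conquer suggests, but the required subsample size approaches $n$ as $s$ approaches $\sqrt n$.

Every polynomial of degree $N$ in the data has order $N$. Thus Theorems 1 and 2 also apply to polynomials of degree $n^\gamma$, in problems solved by the Lasso or its debiased version [9]. Other easy problems that defeat low-degree polynomials are given in [10, 11, 16].

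Three limitations should be stated. The lower bounds require $p$ to be a large power of $n$. They are second-moment statements, so they do not exclude a selection threshold that exploits differences smaller than $n^{-K}\operatorname{sp}(f)$. Finally, $\hat\beta$ establishes the statistical limit, and we make no claim that it can be computed efficiently.

## APPENDIX: DETAILED PROOFS

### A. Preliminary Lemmas

We use three classical facts [20].

* **Two constants.** Let $\psi$ be holomorphic on $|z|\le\varrho$, bounded there by $M_1$, and bounded by $M_0\le M_1$ on the real diameter. Then $|\psi(z)|\le M_0(M_1/M_0)^{C|z|/\varrho}$ for $|z|\le\varrho/2$.
* **Three circles.** The function $\log\max_{|z|=\varrho}|\psi(z)|$ is convex in $\log\varrho$.
* **Bernstein–Walsh.** A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded at $w\in\mathbb C$ by $|w+\sqrt{w^2-1}|^d$, taking the branch of larger modulus. This is at most $(1+2|w|)^d$, and at most $e^{Cd|w-x|}$ for any $x\in[-1/2,1/2]$.

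In Appendices A and B, $f$ has order $N$ and is shifted and scaled so that $\sup_{\mathcal P_s}\mathbb Ef^2\le1$. Averaging over permutations of the rows, we may assume that $f=\binom nN^{-1}\sum_Ih(Z_I)$ with $h$ symmetric. The Hoeffding decomposition [7] gives numbers $\sigma_d^2\ge0$ with
$$\mathbb Eh^2=\sum_{d=0}^N\binom Nd\sigma_d^2,\qquad \mathbb Ef^2=\sum_{d=0}^N\binom Nd^2\binom nd^{-1}\sigma_d^2.$$
Hence $\mathbb Eh^2\le n^N$ on $\mathcal P_s$.

Let $\mathcal D$ be the set of complex symmetric matrices $\Gamma$ of size $p+1$ with $\|\Gamma-I\|<1/8$. Let $\mathsf p_\Gamma$ be the centered Gaussian density, continued analytically to $\mathcal D$. It integrates to one, and its marginals correspond to principal submatrices.

**Lemma 1.** *If $\Gamma,\Gamma_0\in\mathcal D$ and $\Gamma_0$ is real, then $\int|\mathsf p_\Gamma|^2/\mathsf p_{\Gamma_0}\le\exp(4\|\Gamma-\Gamma_0\|_F^2)$.*

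*Proof.* Put $E=\Gamma_0^{-1/2}(\Gamma-\Gamma_0)\Gamma_0^{-1/2}$, so that $\|E\|\le1/2$. The Gaussian integral equals $\det(I-EE^*)^{-1/2}$, which is at most $e^{\|E\|_F^2}$. ∎

Consequently $g(\Gamma)=\int f\,\mathsf p_\Gamma^{\otimes n}=\int h\,\mathsf p_\Gamma^{\otimes N}$ is holomorphic on $\mathcal D$. If $\Gamma_0\in\mathcal D$ is the covariance of $(X,Y)$ in a model of $\mathcal P_s$, then Cauchy–Schwarz gives
$$|g(\Gamma)|\le e^{2n\|\Gamma-\Gamma_0\|_F^2},\qquad|g(\Gamma)|\le n^{N/2}e^{2N\|\Gamma-\Gamma_0\|_F^2}.\tag{4}$$
We use models with $\operatorname{Var}Y=1$, and write
$$\Gamma(\Sigma,\beta)=\begin{pmatrix}\Sigma&\Sigma\beta\\\beta^T\Sigma&1\end{pmatrix},\qquad g(\Sigma,\beta)=g(\Gamma(\Sigma,\beta)).$$

Call a real pair $(\Sigma_0,\beta_0)$ *central* if $\|\Sigma_0-I\|\le1/50$, $|\beta_0|\le1/50$ and $\beta_0$ is $s$-sparse. For $1\le m\le N$, a matrix is *$m$-close* to this pair if it equals $\Gamma(\Sigma_0+\Delta,\beta_0+d+\omega)$, where $\Delta=\Delta^T$, $d$ and $\omega$ are complex and
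$$|\operatorname{supp}\beta_0\cup\operatorname{supp}d|\le s,\qquad\|\Delta\|_F+|d|\le\frac{2m}{N\log n},\qquad|\omega|\le2\sqrt{m/n}.$$
Put $\tau_*=\max\{1/(N\log n),n^{-1/2}\}$. A vector of norm at most $\sqrt m\,\tau_*$ that respects the support constraint fits into half the allowance for either $d$ or $\omega$.

**Lemma 2.** *If $\Gamma$ is $m$-close to a central pair, then $|g(\Gamma)|\le e^{Cm}$, with $C$ absolute.*

*Proof.* On the disc $|z|\le\varrho=N\log n/(200m)$, consider
$$\psi(z)=g(\Sigma_0+\operatorname{Re}\Delta+z\operatorname{Im}\Delta,\ \beta_0+\operatorname{Re}d+z\operatorname{Im}d+\omega).$$
The corresponding matrices lie in $\mathcal D$. For real $z$, deleting $\omega$ gives a model in $\mathcal P_s$, so the first bound in (4) gives $|\psi(z)|\le e^{Cm}$. The second gives $|\psi|\le e^{CN\log n}$ on the disc. Apply the two-constants inequality at $z=i$. ∎

**Hidden variables.** Let $\mathcal A$ be a finite set of *slots*. Give the slots disjoint pools of $q=\lfloor(p-1)/|\mathcal A|\rfloor$ columns among $2,\dots,p$. Consider a matrix $\Gamma$ with unit diagonal, indexed by the first variable, the response and the slots. Embed it by placing each slot independently and uniformly in its pool, and making all other columns independent standard normal. Let $\bar g(\Gamma)$ be the average of $g$ over placements. Lemma 2 also holds for $\bar g$.

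For $u\in\mathbb C^{\mathcal A}$, let $D_u$ be diagonal, equal to $u$ on the slots and to $1$ elsewhere. Put
$$\Gamma[u]=I+D_u(\Gamma-I)D_u,\qquad\Gamma[U]=\Gamma[\mathbf 1_U].$$
A real covariance $\Gamma_*$ *lives on* $W\subseteq\mathcal A$ if $\Gamma_*=\Gamma_*[W]$.

**Lemma 3.** *Let $W,T\subseteq\mathcal A$ be disjoint. Let $\Gamma,\Gamma_*\in\mathcal D$, with $\Gamma_*$ living on $W$, and suppose $\|\Gamma[W\cup T']-\Gamma_*\|_F\le x$ for all $T'\subseteq T$. Let $(\chi,j)$ be $(f,n)$ or $(h,N)$, and let $\|\chi\|_*$ be the largest $L^2$ norm of $\chi$ under an embedding of $\Gamma_*$. Then*
$$\Big|\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\bar g(\Gamma[W\cup T'])\Big|\le(2/\sqrt q)^{|T|}e^{2jx^2}\|\chi\|_*.$$

*Proof.* Fix the placement of $W$. For a placement $\pi$ of $T$, let $\mathcal L_\pi$ be the corresponding alternating sum of $j$-row likelihood ratios with respect to $\Gamma_*$. By Lemma 1, its $L^2$ norm is at most $2^{|T|}e^{2jx^2}$.

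Integrating out the column $\pi(a)$, for $a\in T$, makes the terms $T'\cup\{a\}$ and $T'\setminus\{a\}$ cancel. If $\pi'(a)\ne\pi(a)$, then $\mathcal L_{\pi'}$ does not depend on that column. The $q^{|T|}$ functions $\mathcal L_\pi$ are therefore orthogonal. Average them and apply Cauchy–Schwarz. ∎

### B. Proofs of Section 2

#### B.1. The chain lemma

Fix a small $\delta>0$, with $8\delta<\min(\gamma,1-\gamma)$, and put
$$R=n^\delta,\quad r=\tfrac1{100},\quad G=\lceil100^{1/\delta}\rceil,\quad k=\Big\lceil\frac{\log n}{\log G}\Big\rceil+1,\quad L=\lceil NR^3\rceil.$$
Then $G^{k-1}>N$, $r^k\ge r^2/R$ and $L\le n$. Let $\mathcal A$ consist of layers $\mathcal A_1,\dots,\mathcal A_k$ of $L$ slots each, and put $v_\ell=L^{-1/2}\mathbf 1_{\mathcal A_\ell}$.

A *cut* is a triple $(\ell,V,T)$ with
$$1\le\ell<k,\qquad V\subseteq\mathcal A_\ell,\qquad T\subseteq\mathcal A_{>\ell},\qquad1\le m:=|T|\le N,\qquad|V|+|T|\le Gm.$$
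Write $W=\mathcal A_{<\ell}\cup V$. A vector $u$ is *adapted* to the cut if it equals $1$ on $W$, has modulus at most $R$ on $T$, and vanishes elsewhere.

Call $\Gamma\in\mathcal D$ *tame* if $\|\Gamma-I\|_F^2\le k$ and each cut has a central pair, with covariance $\Gamma_*$ living on $W$, such that:

* $\Gamma[u]$ is $m$-close to this pair for every adapted $u$;
* $\|\Gamma[W]-\Gamma_*\|_F\le4\sqrt{m/n}$.

**Lemma 4.** *For each $K$ there is $A=A(\delta,K)$ such that the following holds for $p\ge n^A$. If $\Gamma^0,\Gamma^1$ are tame and agree outside the rows and columns of $\mathcal A_k$, then $|\bar g(\Gamma^1)-\bar g(\Gamma^0)|\le n^{-K}$.*

*Proof.* **Step I: one cut.** For a tame $\Gamma$ and a cut, put
$$\psi(z)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\bar g(\Gamma[\mathbf 1_W+z\mathbf 1_{T'}]).$$
Lemma 2 gives $|\psi|\le C^m$ for $|z|\le R$. For $|z|\le1/n$, every matrix in the sum is within $5\sqrt{m/n}$ of $\Gamma_*$ in Frobenius norm. Lemma 3, applied to $\Gamma[\mathbf 1_W+z\mathbf 1_T]$ and $f$, then gives $|\psi|\le(C/\sqrt q)^m$. Since $\log R/\log(Rn)\ge\delta/2$, the three-circles inequality yields
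$$|\psi(1)|\le(Cq^{-\delta/4})^m.\tag{5}$$

**Step II: large sets.** Let
$$F(U)=\bar g(\Gamma^1[U])-\bar g(\Gamma^0[U]),\qquad\hat F(U)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}F(U').$$
Then $F(\mathcal A)=\sum_U\hat F(U)$, and $\hat F(U)=0$ unless $U$ meets $\mathcal A_k$. Lemma 3 with $\chi=h$, $W=\emptyset$ and $\Gamma_*=I$ gives
$$|\hat F(U)|\le2(2/\sqrt q)^{|U|}e^{2Nk}n^{N/2}.$$
There are at most $(kL)^j$ sets of size $j$, so
$$\sum_{|U|>N}|\hat F(U)|\le\sum_{j>N}(n^7/\sqrt q)^j.\tag{6}$$

**Step III: grouping.** For $U$ meeting $\mathcal A_k$, put $m_\ell=|U\cap\mathcal A_{\ge\ell}|$. Take the largest $\ell<k$ with $m_\ell\le Gm_{\ell+1}$. If it exists and $m_{\ell+1}\le N$, assign $U$ to the cut $(\ell,U\cap\mathcal A_\ell,U\cap\mathcal A_{>\ell})$.

Every unassigned $U$ has more than $N$ elements. Indeed, either $m_{\ell+1}>N$, or no such $\ell$ exists and $m_1\ge G^{k-1}$. These sets are covered by (6).

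Assignment to a cut does not depend on $U\cap\mathcal A_{<\ell}$. For a cut that receives some set, the sum of its terms is therefore
$$\sum_{U_0\subseteq\mathcal A_{<\ell}}\hat F(U_0\cup V\cup T)=\sum_{V'\subseteq V}\sum_{T'\subseteq T}(-1)^{|V\setminus V'|+|T\setminus T'|}F(\mathcal A_{<\ell}\cup V'\cup T').$$
Each $(\ell,V',T)$ is a cut, so (5) bounds this by $2^{Gm+1}(Cq^{-\delta/4})^m$. There are at most $k(kL+1)^{Gm}$ cuts with $|T|=m$. The assigned sets thus contribute at most $\sum_{m\ge1}(n^{3G}q^{-\delta/4})^m$.

Since $q\ge n^{A-2}$, this sum and (6) are each at most $n^{-K}/2$ for large $A$. ∎

We also need an elementary fact. Suppose a symmetric tridiagonal matrix has unit diagonal and off-diagonal entries $r_1,r_2,\dots\in[0,r]$, with rows numbered from $0$. Then
$$\text{the $(0,i)$ entry of its inverse has modulus at least }r_1\cdots r_i.\tag{7}$$
By Cramer's rule, that modulus is $r_1\cdots r_i$ times the ratio of a trailing principal minor to the determinant. The ratio is at least one by Fischer's inequality.

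#### B.2. Two further lemmas

Put $v_0=e_1$ and
$$\Sigma=I+r\sum_{\ell=1}^k(v_{\ell-1}v_\ell^T+v_\ell v_{\ell-1}^T),\qquad w=\Sigma^{-1}v_k.$$
Then $\|\Sigma-I\|\le1/50$ and $|w|\le2$. By (7), $|w_1|\ge r^2/R$. Adding $tw$ to $\beta$ changes $\beta_1$, but changes $\operatorname{Cov}(X,Y)$ only on the last layer.

**Lemma 5.** *Let $\xi\in\mathbb R^{\mathcal A}$ be $s$-sparse and let $t\in\mathbb C$. Suppose that*
$$|\xi|_\infty\le\tau_*/R,\qquad\max_\ell|v_\ell^T\xi|+\frac{|\xi|+|t|}{\sqrt L}\le\frac1{R^4\sqrt n}.\tag{8}$$
*Then $|\bar g(\Sigma,\xi+tw)-\bar g(\Sigma,\xi)|\le n^{-K}$ for $p\ge n^{A(\delta,K)}$.*

*Proof.* By Lemma 4, it suffices to show that $\Gamma=\Gamma(\Sigma,\xi+tw)$ is tame whenever (8) holds. We have $|\xi|+|t|=o(1)$, so $\Gamma\in\mathcal D$ and $\|\Gamma-I\|_F^2\le k$.

For a cut, take the central pair $(\Sigma[W],D_{\mathbf 1_W}\xi)$. Let $u$ be adapted. The matrix $\Delta=\Sigma[u]-\Sigma[W]$ is supported on $(V\cup T)^2$ and has entries of modulus at most $R^2/L$. Hence
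$$\|\Delta\|_F\le GmR^2/L\le m/(N\log n).$$
Direct calculation gives $\Gamma[u]=\Gamma(\Sigma[u],D_u\xi+\omega)$, where
$$\Sigma[u]\,\omega=D_u(\Sigma-I)(I-D_u^2)\xi+tD_uv_k .$$
The inner product of $(I-D_u^2)\xi$ with $v_j$ vanishes for $j<\ell$. For $j\ge\ell$, its modulus is at most $|v_j^T\xi|+R^2\sqrt{Gm/L}\,|\xi|$. Also $|D_uv_k|\le R\sqrt{m/L}$. Therefore (8) gives
$$|\omega|\le C\sqrt k\,R^{-1}\sqrt{m/n}\le\sqrt{m/n}.$$
Finally, $(D_u-D_{\mathbf 1_W})\xi$ is supported in $\operatorname{supp}\xi$ and has norm at most $\sqrt m\,\tau_*$. So $\Gamma[u]$ is $m$-close to the central pair. The case $u=\mathbf 1_W$ gives the second requirement. ∎

**Lemma 6.** *Let $\mathsf U$ be uniform on $[-\tau,\tau]$, let $0<\rho\le1$, and let $\xi\sim\nu_0=(1-\rho)\delta_0+\rho\mathsf U$. If $6M^4|\mu|\le\rho\tau$, there is a law $\nu_\mu$ on $[-\tau,\tau]$ that has mass $1-\rho$ at zero and the same first $M$ moments as $\xi+\mu$.*

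*Proof.* Let $P_i$ be the Legendre polynomials, orthonormal for the uniform law on $[-1,1]$. Put
$$c_i=\mathbb E[P_i((\xi+\mu)/\tau)-P_i(\xi/\tau)].$$
Markov's polynomial inequality gives $|P_i^{(j)}|\le i^{2j}\sqrt{2i+1}$ on $[-1,1]$. By Taylor's formula, $|c_i|\le2M^2\sqrt{2i+1}\,|\mu|/\tau$ for $i\le M$.

The function $\chi(x)=\sum_{i=1}^Mc_iP_i(x/\tau)$ thus has $\mathsf U$-mean zero, and $|\chi|\le\rho$ on $[-\tau,\tau]$. Take $\nu_\mu=\nu_0+\chi\,\mathsf U$. Orthonormality gives the required moments. ∎

#### B.3. Proof of Theorem 1

**Part (a).** Increasing $N$ enlarges the class of statistics, so we may assume $\alpha<\gamma<\gamma^*(\alpha)$. Choose $\delta$ so small that
$$R^{64}\le s,\qquad\text{and either }R^{26}N^{3/2}\le s\sqrt n\ \text{ or }\ R^{26}\sqrt N\le s.\tag{9}$$
The two alternatives correspond to $\gamma<(1+2\alpha)/3$ and $\gamma<2\alpha$. In this proof, set
$$t=\frac{R^2}{\sqrt n},\qquad\tau=\frac{R^{23}\sqrt L}{s\sqrt n},\qquad\rho=\frac s{4kL},\qquad M=\lceil R^5\rceil .$$
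By (9), $\tau\le\tau_*/R$. For each slot $a$, put $\mu_a=tw_a$. Since $w$ is constant on layers, $|\mu_a|\le2t/\sqrt L$, so Lemma 6 applies.

Draw $\xi_a\sim\nu_0$ and $\zeta_a\sim\nu_{\mu_a}$, all independently. Let $\Pi_0$ and $\Pi_1$ be the random embeddings of
$$\Gamma(\Sigma,\xi)\qquad\text{and}\qquad\Gamma(\Sigma,\zeta+tw_1e_1),$$
conditioned on $\xi$, respectively $\zeta$, having at most $s'=\lfloor s/2\rfloor$ nonzero entries. Both counts are binomial with mean $s/4$. The two conditioning events therefore have the same probability, which is at least $1-e^{-cs}$. Both priors lie in $\mathcal P_s$, and $|tw_1|\ge n^{-1/2+\delta/2}$.

*Step I: from $\xi$ to $\xi+tw$.* Suppose $\xi$ has at most $s'$ nonzero entries, and put
$$\eta_0=\tau\sqrt{s/L}=R^{23}/\sqrt{sn}.$$
Then $|\xi|/\sqrt L\le\eta_0$. Given the support, Hoeffding's inequality shows that $\max_\ell|v_\ell^T\xi|\le R^3\eta_0$, except with probability $2ke^{-R^6/2}$. Outside this exceptional event, (9) implies (8), and Lemma 5 applies with $K+1$ in place of $K$.

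On the exceptional event, Lemma 2 with $m=4R^4$ bounds both values of $\bar g$ by $e^{CR^4}$. Hence
$$\big|\mathbb E\big[(\bar g(\Sigma,\xi+tw)-\bar g(\Sigma,\xi))\,\mathbf 1\{|\operatorname{supp}\xi|\le s'\}\big]\big|\le2n^{-K-1}.$$

*Step II: from $\xi+tw$ to $\zeta+tw_1e_1$.* Replace the coefficients $\xi_a+\mu_a$ by $\zeta_a$, one slot at a time. At each stage, keep the indicator that at most $s'$ of the variables $\xi_b,\zeta_b$ currently in use are nonzero.

Condition on all slots except $a$, and suppose their count is at most $s'$. Let $\psi(x)$ be the value of $\bar g$ when slot $a$ has coefficient $x$. The other coefficients form an $s'$-sparse vector of norm $o(1)$, plus a vector of norm at most $2t$. Lemma 2 with $m=4R^4$ gives $|\psi(x)|\le e^{CR^4}$ for complex $|x|\le\tau_*$.

If the count is below $s'$, both indicators equal one. The variables $\xi_a+\mu_a$ and $\zeta_a$ have the same first $M$ moments and modulus at most $2\tau_*/R$. By Cauchy's estimate for the Taylor remainder, the replacement changes the expectation by at most $4e^{CR^4}(2/R)^M$.

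The count equals $s'$ with probability at most $e^{-cs}$. If it exceeds $s'$, both indicators vanish. The total change is therefore at most
$$4kL\,e^{CR^4}\big((2/R)^M+e^{-cs}\big)\le n^{-K-1}.$$

Combining the steps and dividing by the probability of the conditioning event proves (2), with $\eta=\delta/2$. An estimator with worst-case error $\mathcal E\le1$ has spread at most $2$. Thus $|tw_1|\le2\mathcal E+2n^{-K}$, which gives the bound on $\mathcal E_N$.

**Part (b).** Let $f$ have worst-case error at most $\mathcal E\in[n^{-2},1]$, so that $\mathbb Ef^2\le4$. Apply Lemma 5 to $f/2$, with $\xi=0$ and complex $|t|\le n^{-1/2}$. Writing $\partial_a$ for the derivative in $\beta_a$, Cauchy's estimate gives
$$\Big|\sum_{a\in\mathcal A\cup\{1\}}w_a\,\partial_a\bar g(\Sigma,0)\Big|\le2n^{1/2-K}.$$

The function $\psi(x)=\bar g(\Sigma,xe_a)-x\mathbf 1\{a=1\}$ is an average bias for real $|x|\le1/50$, so it is bounded there by $\mathcal E$. By (4), it is bounded by $e^{CN\log n}$ on the corresponding disc. The two-constants inequality gives $|\psi|\le C\mathcal E$ on $|x|\le1/(N\log n)$. Hence $|\psi'(0)|\le C\mathcal EN\log n$.

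Since $|w|_1\le2\sqrt{kL+1}$, we obtain
$$r^2/R\le|w_1|\le2n^{1/2-K}+C\mathcal E\sqrt{kL}\,N\log n .$$
Taking $K=2$ gives $\mathcal E\ge R^{-3}N^{-3/2}$. This exceeds $n^{-2}$, so the restriction $\mathcal E\ge n^{-2}$ loses nothing. Choose $\delta\le\epsilon/3$. ∎

#### B.4. Proof of Theorem 2

Attach the response to the first layer and the first variable to the last. For $i\in\{0,1\}$, let $\Gamma^i$ have $\operatorname{Var}Y=1$, $\operatorname{Cov}(X,Y)=rv_1$ and design covariance
$$\Sigma^i=I+r\sum_{\ell=2}^k(v_{\ell-1}v_\ell^T+v_\ell v_{\ell-1}^T)+\frac{ir}{\sqrt L}(e_1v_k^T+v_ke_1^T).$$
Take $s=kL+1\le n^{1-\delta}$, and let $\Pi_i$ be the random embedding of $\Gamma^i$.

For every cut, $\Gamma^i[W]$ is itself the covariance of a central pair. For adapted $u$, the difference $\Delta=\Sigma^i[u]-\Sigma^i[W]$ is supported on $(V\cup T\cup\{1\})^2$ and has entries of modulus at most $R^2/L$. So $\|\Delta\|_F\le m/(N\log n)$. The covariance with the response does not change, so the coefficient vector changes by at most $\|\Delta\|_F$. Both matrices are thus tame, and Lemma 4 gives (iii).

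Under $\Pi_0$ we have $\beta_1=0$. By (7), every slot coefficient, and also $\beta_1$ under $\Pi_1$, has modulus at least $r^{k+1}/\sqrt L\ge n^{-1/2+\delta}$. All variables outside $S$ are independent standard normal, and $\Sigma_{SS}-I$ has absolute row sums at most $3r$.

For such designs, Theorem 3 of [22] states that the Lasso with penalty $C\sqrt{\log p/n}$ recovers $S$ with probability tending to one, provided that $|S|\to\infty$, $p-|S|\to\infty$, $n\ge C'|S|\log p$ and $\min_{j\in S}|\beta_j|\ge C'\sqrt{\log p/n}$. These conditions hold here. Take $\eta=\delta$. ∎

### C. Proofs of Section 4

We return to the notation of Section 3. The symbol $\Lambda$ denotes a fixed power of $\log n$, which may increase from line to line.

#### C.1. Preliminary lemmas

**Lemma 7.** *With probability at least $1-e^{-sR^2}$, the pilot satisfies $|\beta^0-\beta|\le\lambda$, and every row $H_j$ of $H$ satisfies $|H_j|_{(s)}\le\lambda$. Call this event $\mathcal G$.*

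*Proof.* Each batch has at least $cN/\log n$ rows, and $z^i$ is independent of $\hat\Sigma_i$. Use Bernstein's inequality and nets of size $(Cp)^{2s}$ for the sparse unit vectors. With the stated probability,
$$|(\hat\Sigma_i-\Sigma)z^i|_{(s)}\le\lambda'|z^i|\quad\text{for all $i$ and all starting coordinates $j$.}$$
On the same event, in the batch used for $\beta^0$, the mean of $X\varepsilon$ has $|\cdot|_{(2s)}$ norm at most $\lambda'$, and the least $2s$-sparse sample eigenvalue is at least $1/(2\kappa)$. Comparing the residual sums of squares at $\beta^0$ and $\beta$ gives $|\beta^0-\beta|\le4\kappa\lambda'\le\lambda$.

Put $x^i=(I-\Sigma/\kappa)z^i$. Apart from its $s$ largest entries, the sampling error in step $i$ lies below the soft threshold. Hence
$$|z^{i+1}|\le|x^i|+\lambda'|z^i|\le(1-\tfrac12\kappa^{-2})|z^i|,\qquad|z^{i+1}-x^i|_{(s)}\le2\lambda'|z^i|.$$
So $|\theta_j|\le2\kappa$ without truncation. Telescoping gives
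$$\Sigma\theta_j-e_j=\sum_{i<i_*}(z^{i+1}-x^i)-z^{i_*},$$
whose $|\cdot|_{(s)}$ norm is at most $4\kappa^2\lambda'+n^{-2}\le\lambda$. ∎

**Lemma 8.** *The polynomial $\varphi=\varphi_{\varrho,t}$ satisfies, for complex $z$:*

*(i) $|\varphi(z)-z|\le8J^{3/2}t\,e^{C|z-x|/t}$ for every $x\in[-\varrho,\varrho]$;*

*(ii) $|\varphi(z)|\le2^{-J}t$ if $|z|\le t$;*

*(iii) $|\varphi(z)|\le2\varrho(1+|z|/\varrho)^{\varrho/t}$.*

*Proof.* The polynomial $\Phi(w)=T_M(w)^2/(Mw)^2$ has $\Phi(0)=1$ and $0\le\Phi\le\min\{1,(Mw)^{-2}\}$ on $[-1,1]$. On $[-2\varrho,2\varrho]$ we therefore have $|\varphi|\le2\varrho$ and
$$|\varphi(z)-z|\le|z|\min(1,J\Phi)\le2\varrho\sqrt J/M\le8J^{3/2}t.$$
Bernstein–Walsh gives (i) and (iii). It also gives $|\Phi|\le C$ on $|w|\le1/M$. If $|z|\le t$, then $M|w|\le1/(4J)$, so Schwarz's lemma gives $|1-\Phi|\le C/J\le1/2$. This proves (ii). ∎

**Lemma 9.** *Condition on the pilot. Let $\mathbf G=(\mathbf G'+i\mathbf G'')/\sqrt2$, where $\mathbf G',\mathbf G''$ are independent centered Gaussian vectors with the covariance of $W_i$. For every real polynomial $P$ of degree at most $N/2$ and every $2\le k\le R/4$,*
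$$\|\hat P\|_{L^k}\le2\,\big\|P\big((a,H)+R\,\mathbf G/\sqrt n\big)\big\|_{L^2}.$$

*Proof.* Write $P((a,H)+x)=\sum_d\tilde P_d[x,\dots,x]$ and $\tilde W_i=W_i-(a,H)$. Then $\hat P=\sum_dU_d$, where $U_d$ averages $\tilde P_d[\tilde W_{i_1},\dots,\tilde W_{i_d}]$ over distinct rows. Indeed, both sides are symmetric, affine in each $W_i$, and equal when all the $W_i$ coincide.

Put $b_d=\mathbb E\tilde P_d[\tilde W_1,\dots,\tilde W_d]^2$. The terms of $U_d$ on different sets of rows are orthogonal, so $\mathbb EU_d^2\le d!\,(4/n)^db_d$. By Wick's formula, the squared $L^2$ norm on the right of the claim is $\sum_dd!\,(R^2/n)^db_d$. Thus $\|U_d\|_{L^2}$ is at most $(2/R)^d$ times that norm.

Since $U_d$ has degree at most $2d$ in Gaussian variables, hypercontractivity [8] gives $\|U_d\|_{L^k}\le k^d\|U_d\|_{L^2}$. Sum the geometric series. ∎

#### C.2. Proof of Theorem 3

Our parameter choices give
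$$\tau_1\le4s\tau,\qquad\sqrt s\,\lambda+s\tau_1\le R^{-2},\qquad\tau\le\lambda/\sqrt s.\tag{10}$$
Evaluate (3) at a complex point $(a',H')=(a+\dot a,H+\dot H)$. Measure the perturbation by
$$\eta=\max\big\{|\dot a+\dot H\beta|_\infty,\ |\dot a+\dot H\beta^0|_\infty,\ \max_{j,j'}|\dot H_{jj'}|\big\}.$$
For every vector $u$,
$$a'+H'u-\beta=(\dot a+\dot H\beta)+H'(u-\beta).\tag{11}$$
So $Q-\beta$ is the sum of a linear term and the remainder $\Psi=H'(u^{l_*}-\beta)$.

**Step I: small perturbations.** Put $\eta_l=\tau_l/J^{3l}$. We claim that on $\mathcal G$, if $\eta\le\eta_l$, then
$$|u^l_j-\beta_j|\le J^2\tau_l\quad(j\in S),\qquad|u_j^l|\le l\,2^{-J}\quad(j\notin S).\tag{12}$$
For $l=1$, the argument of $\varphi$ differs from $\beta$ by $H(\beta^0-\beta)+\dot a+\dot H\beta^0$. Its entries are at most $\sqrt2\lambda^2+\eta\le\tau_1$, and Lemma 8 gives (12).

Assume the claim for $l$, and let $\eta\le\eta_{l+1}$. Let $\bar u^l$ be the real vector obtained with no perturbation. The bound (12) persists when the perturbation is multiplied by any complex number of modulus at most $RJ^3$. Schwarz's lemma therefore gives
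$$|u^l_j-\bar u^l_j|\le2\tau_{l+1}/J\qquad(j\in S).$$
By (10)–(12), the next argument of $\varphi$ is $z=\beta-u^l+x$, where $|x|_\infty\le\tau_{l+1}/2$.

For $j\notin S$ we have $|z_j|\le\tau_{l+1}$, so Lemma 8(ii) applies. For $j\in S$, the number $z_j$ is within $\tau_{l+1}$ of $\beta_j-\bar u_j^l\in[-\varrho_{l+1},\varrho_{l+1}]$. Since
$$u_j^{l+1}-\beta_j=\varphi(z_j)-z_j+x_j,$$
Lemma 8(i) completes the induction.

In particular, on $\mathcal G$ and for $\eta\le\eta_{l_*}$,
$$|\Psi|_\infty\le3\sqrt s\,\lambda J^2\tau\le\epsilon_n:=R^8\frac s{\sqrt N}\max(N^{-1},n^{-1/2}).\tag{13}$$

**Step II: large perturbations.** Put $L_l=\log\{np(2+\eta)(2+|u^l|_\infty)\}$. For every pilot, Lemma 8(iii) gives $L_{l+1}\le CJ^2RL_l$. Hence
$$\log|\Psi|_\infty\le\Lambda(\tau_l/\tau)L_l\quad\text{for each }l.$$
Every pilot also has $|a+H\beta^0|_\infty\le\varrho_1$. So Lemma 8(i) gives $L_1\le C(\log n+\eta/\tau_1)$, and
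$$\log|\Psi|_\infty\le\Lambda(\tau_1+\eta)/\tau\le\Lambda(s+\eta/\tau).\tag{14}$$
On $\mathcal G$, if $\eta_{l+1}<\eta\le\eta_l$, then $L_l\le C\log n$ by (12), and $\tau_l\le\Lambda R\eta$. If $\eta>\eta_1$, use the first inequality of (14). In both cases,
$$\log|\Psi|_\infty\le\Lambda R\,\eta/\tau\qquad\text{on }\mathcal G,\text{ for }\eta>\eta_{l_*}.\tag{15}$$

**Step III: averaging.** Take the perturbation $R\,\mathbf G/\sqrt n$ of Lemma 9. The quantity $\eta$ is the maximum modulus of at most $3p^2$ linear forms, each of variance at most $CR^2/n$. Since $n\tau^2\ge R^{10}$,
$$\mathbb P(\eta>x\tau)\le Cp^2e^{-cR^8x^2}.$$
On $\mathcal G$, (13) and (15) now give $\mathbb E|\Psi_j|^2\le\epsilon_n^2+e^{-R}$. For any pilot, (14) gives $\mathbb E|\Psi_j|^2\le e^{\Lambda s}$.

By (11), $\hat Q_j-\beta_j$ equals $\hat\Psi_j$ plus the average of $\theta_j^TX_i\varepsilon_i$ over the rows outside the pilot. For $2\le k\le\log(np)$, Bernstein's inequality bounds the conditional $L^k$ norm of that average by $C\sqrt{k/n}$. Lemmas 7 and 9 yield
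$$\|(\hat Q_j-\beta_j)\mathbf 1_{\mathcal G}\|_{L^k}\le C\sqrt{k/n}+C\epsilon_n,\qquad
\|(\hat Q_j-\beta_j)\mathbf 1_{\mathcal G^c}\|_{L^2}\le e^{\Lambda s-sR^2/2}\le e^{-R}.$$
Averaging over pilots preserves both bounds, by Minkowski's inequality. Also
$$\epsilon_n\le R^8sN^{-3/2}+R^{-2}n^{-1/2}.$$
Choose $\delta<\epsilon/9$. The first assertion follows with $k=2$. The second follows with $k=\log(np)$, Markov's inequality and a union bound over $j$. ∎

#### C.3. Proof of Proposition 1

Use $s-1$ slots. Give each covariance $\vartheta=1/(20\sqrt N)$ with the first variable and with the response. Let all other covariances vanish and all variances equal one. This model $\Gamma$ lies in $\mathcal P_s$ and has $|\beta_1|\ge(s-1)\vartheta^2$. The model $I$ has $\beta_1=0$.

Let $f_B$ be the average of the base learner $h$. Under the model $I$, we have $\mathbb Ef_B^2\ge\mathbb Eh^2/B$. We may therefore assume $\mathbb Eh^2\le B$ there, since otherwise the error exceeds one.

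Expand $\bar g(\Gamma)$ over sets $U$ of slots, as in Lemma 4. Since $\|\Gamma[U]-I\|_F^2=4\vartheta^2|U|$ and $q\ge p/n$, Lemma 3 gives
$$|\bar g(\Gamma)-g(I)|\le\sqrt B\,\big((1+3/\sqrt q)^s-1\big)\le6sn^{-5/2}.$$
This is $o(s/N)$. Hence the bias is at least $cs/N$ at $I$ or at some embedding of $\Gamma$. ∎

## References

[1] H. Battey, J. Fan, H. Liu, J. Lu and Z. Zhu. Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.*, 46:1352–1382, 2018.

[2] J. Bradic. Efficient support recovery via weighted maximum-contrast subagging. arXiv:1306.3494. Later titled *Randomized maximum-contrast selection: subagging for large-scale regression*.

[3] P. Bühlmann and B. Yu. Analyzing bagging. *Ann. Statist.*, 30:927–961, 2002.

[4] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45:615–646, 2017.

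[5] T. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041, 2011.

[6] R. Fonseca and B. Nadler. Distributed sparse linear regression under communication constraints. arXiv:2301.04022.

[7] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19:293–325, 1948.

[8] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[9] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15:2869–2909, 2014.

[10] H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

[11] F. Koehler and E. Mossel. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.

[12] T. Koriyama, P. Patil, J.-H. Du, K. Tan and P. C. Bellec. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.

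[13] D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

[14] J. D. Lee, Q. Liu, Y. Sun and J. E. Taylor. Communication-efficient sparse regression. *J. Mach. Learn. Res.*, 18:1–30, 2017.

[15] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

[16] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

[17] N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. B*, 72:417–473, 2010.

[18] M. Ndaoud. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

[19] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4:301–313, 1994.

[20] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

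[21] Q. Sun and O. Melikechi. Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.

[22] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55:2183–2202, 2009.

[23] J. Xie and D. Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

[24] T. Zou, X. Li, X. Liang and H. Wang. On the subbagging estimation for massive data. arXiv:2103.00631.
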